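\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\bf Regret of Causal Bayesian Optimization via the Largest Posterior Width}
\author{Claude}
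\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal Bayesian Optimization (CBO) looks for good interventions in a system whose graph is known and whose mechanisms are not. Its regret is usually analyzed by carrying the uncertainty of every node through the graph and then bounding the total uncertainty of each node. In this paper, we give a shorter proof of the regret theorem of Ren, Wang, Chen and Qian for their algorithm EXCBO. The proof keeps one number per round, the largest posterior standard deviation at the observed inputs. A scalar recursion bounds the regret by this number, and one supermartingale sums it over time. No lemma from the regret literature is needed. For a graph with $d+1$ nodes, depth $N$ and in-degree $M$, the argument also lowers the factor $M^Nd$ in the bound to $M^{N/2}\sqrt d$. We further derive the accompanying theorem on exogenous variable recovery from a single finite-sample identity.
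\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian Optimization (BO) maximizes an expensive unknown function with the help of a probabilistic surrogate, usually a Gaussian Process (GP). For the upper confidence bound (UCB) rule, the regret analysis is short: each round costs at most a multiple of one posterior standard deviation, or \emph{width}, and the squared widths are controlled by a log-determinant~\citep{srinivas}. Causal Bayesian Optimization (CBO) replaces the single function by a structural causal model~\citep{aglietti,sussex}. The EXCBO algorithm of Ren et al.~\citep{ren} also learns the exogenous variables, so each node has two surrogates, an encoder and a decoder. Its main guarantee~\citep[Theorem~6.1]{ren} is that, with probability at least $1-\alpha$, the cumulative regret satisfies
\begin{align}\label{eq:target}
R_T\le \mathcal{O}\big(L_TM^Nd\sqrt{T\gamma_T}\big).
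\end{align}
Here $\gamma_T$ is the maximum information gain, and $L_T$ is a function of the Lipschitz constants, the confidence parameter and the depth $N$.

\subsection{Approach and Contributions}

The proof of~\eqref{eq:target} in~\citep{ren} is modeled on~\citep{sussex}. It has a lemma for the encoder error and an induction whose hypothesis is a sum of widths over all preceding nodes. It then applies the Cauchy--Schwarz inequality over nodes and over time, and quotes an information gain bound for each node.

Our observation is that the individual widths need not be tracked. Let $s_t$ be the largest of them in round $t$. Every local error is at most a multiple of $s_t$, so the propagation through the graph is a geometric series. In the same round, the product of all the Gram determinants grows at least as much as the determinant of a single GP queried at width $s_t$. Thus the network can be analyzed as if it were one GP. This gives the following.
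\begin{itemize}
\item We prove~\eqref{eq:target} in about a page, with no auxiliary lemmas and no sums of widths over nodes. The only probabilistic result we quote is the maximal inequality for nonnegative supermartingales.
\item The resulting bound is explicit, and it has $M^{N/2}\sqrt d$ in place of $M^Nd$.
\item The regret involves \emph{expected} widths, whereas information gain controls \emph{observed} widths. The proof in~\citep{ren} passes between them without justification. Our determinant step covers this passage too.
\item We prove the recovery theorem~\citep[Theorem~4.1]{ren} by cancelling the parents before taking any limit. This gives independence at every sample size.
\end{itemize}

Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:exogenous} states the recovery theorem. Section~\ref{sec:excbo} specifies the algorithm, Section~\ref{sec:regret} states the regret theorem, and Section~\ref{sec:conclusions} concludes. The proofs are in Appendices~\ref{app:recovery} and~\ref{app:proof}.

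\section{Background}\label{sec:background}

This section recalls the model and the analyses closest to ours.

\subsection{Structural Causal Model}

A structural causal model (SCM) with soft interventions consists of a directed acyclic graph $\mathcal G$ on $[d]=\{0,\dots,d\}$ and real variables
\[
X_i=f_i(\bZ_i,\mathbf A_i,U_i),\qquad i\in[d].
\]
The vector $\bZ_i=(X_j)_{j\in\pa(i)}$ holds the parents of $X_i$, the action $\mathbf A_i$ is set by the learner, and the exogenous variables $U_i$ are independent. The reward $y=X_d$ is integrable. We write $N$ for the largest number of edges in a directed path ending at $d$, and $M\ge1$ for the largest number of parents of a node.

\subsection{Function Network Bayesian Optimization}

Regret bounds for compositions of unknown functions are known for cascades~\citep{kusakawa}, for noise-free chains and feed-forward networks~\citep{li}, and for nested grey-box functions~\citep{xu}. The proof of Xu et al.~\citep{xu} is short. It bounds the regret by a weighted sum of node widths and quotes a summation lemma for each node. However, its setting has no noise inside the network, and each node can be queried separately at its simulated input. Kudva and Paulson~\citep{kudva} bound the Bayesian regret of Thompson sampling through the sum of the nodes' information gains. The same sum bounds our log-determinant.

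\subsection{Causal Bayesian Optimization}

The closest predecessor of~\eqref{eq:target} is the bound for model-based CBO (MCBO) by Sussex et al.~\citep{sussex}, which builds on Curi et al.~\citep{curi}. Zhang and Lu~\citep{zhang} recently treated Thompson sampling with kernel ensembles, again with a bound that sums over nodes.

We borrow several ideas. Coupling the true and simulated systems, and moving a width between their inputs by Lipschitz continuity, come from~\citep{curi,sussex,ren}. The relation between widths and determinants is that of Srinivas et al.~\citep{srinivas}. Kirschner and Krause~\citep[Lemma~3]{kirschner} compare expected and observed information gain by a separate concentration inequality. We use the standard exponential supermartingale instead, as in~\citep[Appendix~A]{foster}, and apply it directly to the log-determinant. Our contribution is the reduction of the whole analysis to the largest width.

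\section{Problem Statement}\label{sec:problem}

We work in the setting of~\citep{ren}: the graph is known, the mechanisms are fixed and unknown, and all the $X_i$ are observed.

\subsection{Cumulative Regret}

In round $t$ the learner selects $\ba_t\in\mathcal A$, and the SCM is run with fresh exogenous variables. If $\ba^*$ maximizes $\E[y\mid\ba]$, the regret is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\E[y\mid\ba^*]-\E[y\mid\ba_t].
\]
We write $\E_t$ for expectation given everything that precedes the exogenous draw of round $t$, including $\ba_t$. As usual, maximizers are taken to exist and to be measurable.

\subsection{Decomposable Generation Mechanism}

When discussing one node, we drop its index and count its action among the parents $\bZ\in\mathcal Z$.

\begin{definition}[DGM~\citep{ren}]\label{def:dgm}
A mechanism is decomposable if $f(\bz,u)=f_a(\bz)+f_b(\bz)f_c(u)$ for continuous real functions $f_a,f_b,f_c$, where $f_b$ has no zero.
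\end{definition}

We take $\mathcal Z$ to be connected and $\sigma_{f_c}^2=\Var[f_c(U)]$ to be finite and positive. Both conventions are implicit in~\citep{ren}, whose proof uses that $f_b$ has a constant sign $s\in\{-1,1\}$ and whose statement divides by $\sigma_{f_c}$.

\section{Exogenous Distribution Learning}\label{sec:exogenous}

The encoder of~\citep{ren} standardizes an observation $X=f(\bZ,U)$ by means of $n\ge2$ base samples $f(\bZ,u_1),\dots,f(\bZ,u_n)$. The $u_j$ are i.i.d.\ with the law of $U$. The observation may be a base sample ($U=u_1$) or a fresh one ($U$ independent of the $u_j$). In both cases $(U,u_1,u_2,\dots)\indep\bZ$.

\begin{definition}[Surrogate~\citep{ren}]
Let $\mu_\phi(\bZ)$ and $\sigma^2_\phi(\bZ)$ be the sample mean and unbiased sample variance of the base samples. The surrogate of $U$ is $\widehat U_n=(X-\mu_\phi(\bZ))/\sigma_\phi(\bZ)$, read as $0$ if the denominator vanishes.
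\end{definition}

\begin{theorem}\label{thm:recovery}
For a DGM, $\widehat U_n\indep\bZ$ for every $n$. As $n\to\infty$,
\[
\widehat U_n\to\widehat U:=\frac{s}{\sigma_{f_c}}\big(f_c(U)-\E[f_c(U)]\big)\quad\text{almost surely},
\]
and $\widehat U\indep\bZ$. Moreover, $\E[\widehat U_n]\to0$ and $\Var[\widehat U_n]\to1$. For a fresh observation, these two moments are taken given the base samples, and they converge almost surely.
\end{theorem}

Appendix~\ref{app:recovery} contains the proof. In the limit, $X=f_a(\bZ)+f_b(\bZ)\big(\E[f_c(U)]+s\sigma_{f_c}\widehat U\big)$, which can be solved for $\widehat U$. Hence each node has a decoder $g_i$ and an encoder $h_i$ with
\begin{align}\label{eq:true}
x_i=g_i(\bz_i,\ba_i,\widehat u_i),\qquad \widehat u_i=h_i(\bz_i,\ba_i,x_i).
\end{align}

\section{CBO with Exogenous Distribution Learning}\label{sec:excbo}

We now describe EXCBO as it is analyzed in~\citep{ren}, and spell out the conventions of that analysis.

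\subsection{Statistical Model}

Each of the $2(d+1)$ functions $g_i,h_i$ is modeled by a GP that receives one input per round. Each GP has its own fixed kernel $k$, with the normalization $k(\bw,\bw)\le1$ of~\citep{srinivas}. We use one noise parameter $\rho>0$; if the parameters differ, the proof works with the largest. After inputs $\bw_1,\dots,\bw_t$ with Gram matrix $C_t$, the posterior variance is
\begin{align}\label{eq:var}
\sigma_t^2(\bw)=k(\bw,\bw)-\mathbf k_t(\bw)^\top(C_t+\rho^2I)^{-1}\mathbf k_t(\bw),
\qquad \mathbf k_t(\bw)=\big(k(\bw_\tau,\bw)\big)_{\tau\le t}.
\end{align}
The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(I+\rho^{-2}C_T)$ over these GPs and over all sequences of $T$ inputs. For a positive nondecreasing sequence $\beta_t$, the confidence intervals of round $t$ are
\[
I^g_{i,t}(\cdot)=\big[\mu_{g,i,t-1}(\cdot)\pm\beta_t\sigma_{g,i,t-1}(\cdot)\big],\qquad
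I^h_{i,t}(\cdot)=\big[\mu_{h,i,t-1}(\cdot)\pm\beta_t\sigma_{h,i,t-1}(\cdot)\big],
\]
where $\mu$ denotes a posterior mean. The learner does not see $\widehat u_i$. It records an estimate $\bar u_i\in I^h_{i,t}(\bz_i,\ba_i,x_i)$, such as the midpoint.

\subsection{Acquisition Function}

Consider a true sample~\eqref{eq:true} under an action $\ba$. A \emph{plausible simulation} is a random vector $(\tilde x_i,\tilde u_i)_{i\in[d]}$, coupled with this sample, such that
\begin{align}\label{eq:plausible}
\tilde u_i\in I^h_{i,t}(\bz_i,\ba_i,x_i),\qquad
\tilde x_i\in I^g_{i,t}(\tilde\bz_i,\ba_i,\tilde u_i),\qquad \tilde\bz_i=(\tilde x_j)_{j\in\pa(i)}.
\end{align}
These are the values written as $\mu+\beta_t\sigma\omega$, $|\omega|\le1$, in~\citep{ren}. As there, errors in the learned exogenous distribution enter only through the encoder intervals. The acquisition function puts $\tilde x_d$ at the top of its interval:
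\begin{align}\label{eq:ucb}
\UCB_{t-1}(\ba)=\E_t[\tilde x_d],\qquad
\tilde x_d=(\mu_{g,d,t-1}+\beta_t\sigma_{g,d,t-1})(\tilde\bz_d,\ba_d,\tilde u_d).
\end{align}

The description in~\citep{ren} leaves open which simulation supplies $\tilde\bz_d$. Its proof starts from the optimism inequality
\begin{align}\label{eq:optimism}
\E[y\mid\ba^*]\le\UCB_{t-1}(\ba_t).
\end{align}
Accordingly, we maximize~\eqref{eq:ucb} over actions and plausible simulations together, as MCBO does. If all the intervals contain the true function values, then the true sample is plausible, and raising its reward to the top of its interval gives~\eqref{eq:optimism}.

Our proof uses only~\eqref{eq:plausible} and~\eqref{eq:optimism}, so it covers every selection rule to which the proof in~\citep{ren} applies. This includes the reading of~\eqref{eq:ucb} in which $(\tilde\bz_d,\tilde u_d)$ are the true values. For simulations that are not optimistic, \eqref{eq:target} can fail (Example~\ref{ex:optimism}).

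\subsection{Algorithm}

Algorithm~\ref{alg:excbo} collects these steps.

\begin{algorithm}[ht]
\caption{EXCBO~\citep{ren}}\label{alg:excbo}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Select $\ba_t$ by maximizing~\eqref{eq:ucb};
\STATE Apply $\ba_t$, observe $(\bz_{i,t},x_{i,t})$ and record $\bar u_{i,t}$ for every $i\in[d]$;
\STATE Update the GP of $h_i$ at $(\bz_{i,t},\ba_{i,t},x_{i,t})$ and the GP of $g_i$ at $(\bz_{i,t},\ba_{i,t},\bar u_{i,t})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

We need two of the assumptions of~\citep{ren}. Decomposability is used only through~\eqref{eq:true}, and Lipschitz continuity of the posterior means is not used.

\begin{assumption}\label{as:lip}
Each $g_i$ is $L_g$-Lipschitz and each $\sigma_{g,i,t}$ is $L_{\sigma_g}$-Lipschitz in the Euclidean norm.
\end{assumption}

\begin{assumption}\label{as:cal}
Let $\mathcal E_t$ be the event that $g_i(\cdot)\in I^g_{i,t}(\cdot)$ and $h_i(\cdot)\in I^h_{i,t}(\cdot)$ for all nodes and inputs. Then $\Prob\big(\bigcap_t\mathcal E_t\big)\ge1-\alpha$.
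\end{assumption}

The appendix of~\citep{ren} treats the exogenous values in two ways. Its opening remarks take them to be recovered exactly, while its lemmas let them vary in the encoder intervals. To cover both, we set $\nu=0$ if $\bar u_i=\tilde u_i=\widehat u_i$ throughout, and $\nu=1$ otherwise. Define
\[
K_t=L_g+2\beta_tL_{\sigma_g},\qquad L_t=2\beta_t(1+\nu K_t)(1+K_t+\dots+K_t^N).
\]

\begin{theorem}\label{thm:regret}
Run Algorithm~\ref{alg:excbo} under Assumptions~\ref{as:lip} and~\ref{as:cal}. There is a random variable $\xi\ge0$ with $\Prob(\xi\ge\lambda)\le e^{-\lambda}$ for all $\lambda\ge0$ such that, with probability at least $1-\alpha$,
\begin{align}\label{eq:main}
R_T\le L_TM^{N/2}\sqrt{(1+\rho^2)\,T\,\big(4(d+1)\gamma_T+\xi\big)}\qquad\text{for all }T\ge1.
\end{align}
In particular, with probability at least $1-\alpha$,
\[
R_T\le\mathcal O\big(L_TM^{N/2}\sqrt{dT\gamma_T}\big)\le\mathcal O\big(L_TM^Nd\sqrt{T\gamma_T}\big)\qquad(T\to\infty),
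\]
where the implied constant depends only on $\rho$.
\end{theorem}

For a bound with no random term, replace $\xi$ by $\log(1/\delta)$; then~\eqref{eq:main} holds with probability at least $1-\alpha-\delta$. The proof is in Appendix~\ref{app:proof}.

The statement in~\citep{ren} leaves the form of $L_T$ unspecified, and its proof takes $2\beta_TK_T^N$. For $\nu=0$, our $L_T$ has this order. For $\nu=1$, it has one more factor $K_T$. The induction in~\citep{ren} drops that factor, and Example~\ref{ex:encoder} shows that it is necessary.

\section{Conclusions}\label{sec:conclusions}

The regret theorem for EXCBO follows from two facts about the largest width of a round: it bounds every local error, and it forces a determinant to grow. Keeping only this width shortens the proof and improves the dependence on the graph. Like the original result, ours concerns fixed kernels, calibrated encoders and optimistic actions. It does not analyze the Gaussian mixture fit used in the implementation of~\citep{ren}.

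\appendix

\section{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

We use the classical fact that standardizing a sample removes its location and scale.

\begin{proof}
Put $V=f_c(U)$, and let $\bar V_n$ and $S_n^2$ be the sample mean and unbiased sample variance of $f_c(u_1),\dots,f_c(u_n)$. Then $\mu_\phi=f_a+f_b\bar V_n$ and $\sigma_\phi=|f_b|S_n$, so
\[
\widehat U_n=s\,(V-\bar V_n)/S_n,
\]
with both sides read as $0$ if $S_n=0$. The right side is a function of the exogenous draws alone. It converges to $\widehat U$ by the strong law of large numbers, and both it and $\widehat U$ are independent of $\bZ$.

For a fresh observation, the conditional mean and variance are eventually $s(\E[V]-\bar V_n)/S_n\to0$ and $\sigma_{f_c}^2/S_n^2\to1$. For a base sample, note that the $n$ standardized values are exchangeable, that their sum is $0$, and that their squares sum to $n-1$ when $S_n>0$. Hence $\E[\widehat U_n]=0$ and $\Var[\widehat U_n]=(1-1/n)\Prob(S_n>0)\to1$.
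\end{proof}

\section{Regret Analysis}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:proof}

We quote Ville's inequality~\citep{ville}: a nonnegative supermartingale with $Q_0=1$ satisfies $\Prob(\sup_tQ_t\ge b)\le1/b$ for all $b>0$.

\begin{proof}
Let $s_t\in[0,1]$ be the largest width at the inputs recorded in round $t$:
\[
s_t=\max_{i\in[d]}\ \max\big\{\sigma_{g,i,t-1}(\bz_{i,t},\ba_{i,t},\bar u_{i,t}),\ \sigma_{h,i,t-1}(\bz_{i,t},\ba_{i,t},x_{i,t})\big\}.
\]

\emph{Step 1: the largest width bounds the regret.}
Suppose that $\mathcal E_t$ holds; this is decided before the draw of round $t$. Couple the selected simulation with the sample observed in that round, drop the index $t$ from both, and put $e_i=|\tilde x_i-x_i|$.

The values $\widehat u_i,\bar u_i,\tilde u_i$ lie in one interval of length at most $2\beta_ts_t$. So the true input $(\bz_i,\ba_i,\widehat u_i)$ and the recorded input $(\bz_i,\ba_i,\bar u_i)$ are both within distance
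\[
\Delta_i=2\nu\beta_ts_t+\sqrt M\max_{j\in\pa(i)}e_j
\]
of the simulated input $\tilde\bw_i=(\tilde\bz_i,\ba_i,\tilde u_i)$. At a root the maximum is $0$. By Assumption~\ref{as:lip}, we have $|g_i(\tilde\bw_i)-x_i|\le L_g\Delta_i$, and the decoder width at $\tilde\bw_i$ is at most $s_t+L_{\sigma_g}\Delta_i$. Since $\tilde x_i$ and $g_i(\tilde\bw_i)$ both lie in $I^g_{i,t}(\tilde\bw_i)$,
\begin{align}\label{eq:step}
e_i\le2\beta_t(s_t+L_{\sigma_g}\Delta_i)+L_g\Delta_i
=2\beta_t(1+\nu K_t)\,s_t+K_t\sqrt M\max_{j\in\pa(i)}e_j.
\end{align}
Apply~\eqref{eq:step} at node $d$, then at its parent of largest error, and so on. A root is reached in at most $N$ moves, and the resulting geometric series gives $e_d\le L_tM^{N/2}s_t$. By~\eqref{eq:optimism},
\begin{align}\label{eq:round}
r_t\le\E_t[\tilde x_d-x_d]\le L_tM^{N/2}\,\E_t[s_t]\qquad\text{on }\mathcal E_t.
\end{align}

\emph{Step 2: the largest width increases the determinant.}
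Let $D_t$ be the product of $\det(I+\rho^{-2}C_t)$ over the $2(d+1)$ GPs. Then $D_0=1$ and $\log D_T\le4(d+1)\gamma_T$. By~\eqref{eq:var} and the Schur complement formula, a new input of width $\sigma$ multiplies the determinant of its GP by $1+\sigma^2/\rho^2$. All these factors are at least $1$, and one of them has $\sigma=s_t$. With $c=1/(1+\rho^2)$, we get
\[
\E_t\Big[\frac{D_{t-1}}{D_t}\Big]\le\E_t\Big[1-\frac{s_t^2}{\rho^2+s_t^2}\Big]\le1-c\,\E_t[s_t^2]\le\exp\big(-c\,\E_t[s_t^2]\big).
\]
Thus $Q_T=D_T^{-1}\exp\big(c\sum_{t\le T}\E_t[s_t^2]\big)$ is a nonnegative supermartingale with $Q_0=1$. By Ville's inequality, $\xi=\log\sup_{T\ge0}Q_T$ has the stated tail. By the definition of $\xi$,
\begin{align}\label{eq:sum}
\sum_{t=1}^T\E_t[s_t^2]\le(1+\rho^2)\big(4(d+1)\gamma_T+\xi\big)\qquad\text{for all }T.
\end{align}

On $\bigcap_t\mathcal E_t$, we sum~\eqref{eq:round} and use $L_t\le L_T$ and the Cauchy--Schwarz inequality:
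\[
R_T\le L_TM^{N/2}\Big(T\sum_{t=1}^T\E_t[s_t^2]\Big)^{1/2}.
\]
Together with~\eqref{eq:sum}, this is~\eqref{eq:main}. If some kernel is nonzero, repeating one input shows that $\gamma_T\to\infty$; otherwise $\xi=0$. In either case, almost surely $\xi\le\gamma_T$ for all large $T$, which gives the asymptotic form.
\end{proof}

\subsection{Remarks on Regret Bound}

The proof above does not depend on this subsection. Here we compare constants and explain the form of the statement.

\paragraph{The factor $L_T$.}
Since $K_T\ge K_1>0$, we have $L_T=\mathcal O(\beta_TK_T^{N+\nu})$ as $T\to\infty$. When $K_T\ge1$, which can be arranged by enlarging $L_g$, the bound~\eqref{eq:target} even holds with $2\beta_TK_T^{N+\nu}$ in place of $L_T$ and a constant that depends only on $\rho$. If $K_T\ge2$ or $M\ge2$, this follows from~\eqref{eq:main}, because $\sum_{k\le N}K_T^k\le2M^{N/2}K_T^N$.

If $M=1$, the ancestors of the reward form a chain. Inequality~\eqref{eq:step} holds with $s_t$ replaced by the larger width $s_{i,t}$ of node $i$, so $e_d\le4\beta_TK_T^{N+\nu}\sum_is_{i,t}$ for $t\le T$. Step~2, applied to the two GPs of node $i$, gives $\sum_{t\le T}\E_t[s_{i,t}]=\mathcal O(\sqrt{T\gamma_T})$, and the claim follows.

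\paragraph{Three examples.}
All three use the DGM
\[
X_0=a+U_0,\qquad y=X_1=-X_0+U_1,\qquad a\in[0,1],
\]
with $U_0,U_1$ uniform on $\{-1,1\}$. Here $\widehat U_i=U_i$, $N=M=d=1$ and $r_t=a_t$. We take $\rho=1$ and $\bar u_i=\widehat u_i$. Unless stated otherwise, $\nu=0$, and each GP has the zero kernel and the true function as its mean. A GP \emph{with feature} $\varphi$ has kernel $\varphi(\bw)\varphi(\bw')$, so $\gamma_T=\mathcal O(\log T)$. Put $\psi(v)=\min\{1,\max\{0,v\}\}$. In each example, Assumptions~\ref{as:lip} and~\ref{as:cal} hold with $\alpha=0$.

\begin{example}[Optimism cannot be dropped]\label{ex:optimism}
Give $g_0$ the prior mean $2-a+u$ and the feature $1-a$, and let $\beta_t=2$. The error of the mean is $2(1-a)$, so the model is calibrated. Suppose $X_0$ is simulated by its posterior mean, or averaged over its posterior. Then~\eqref{eq:ucb} equals $a-2$, and the learner selects $a=1$. The feature vanishes there, so the posterior never changes and $R_T=T$.
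\end{example}

\begin{example}[The term $\xi$ is needed at finite horizons]
Give $g_0$ the feature $a\psi(u)$, and let $\beta_t=4$. As long as every draw of $U_0$ has been $-1$, the posterior is unchanged, and the optimistic value of $a$ is $-a+\frac12\cdot4a=a$. Hence $R_T=T$ with probability at least $2^{-T}$. No deterministic sublinear bound can therefore hold for all $T$ with probability $1-\alpha=1$. So~\eqref{eq:target} must be read asymptotically or with an added failure probability, and Theorem~\ref{thm:regret} provides both forms.
\end{example}

\begin{example}[Encoder errors cost another factor]\label{ex:encoder}
Let $\nu=1$ and $\beta_t=2t^{1/6}$. Give $h_0$ the feature $1$, so its width in round $t$ is $t^{-1/2}$. Give $g_0$ the feature $\psi(u-1)$ and $g_1$ the feature $\psi(z-2)$. These two features vanish at every recorded input, so they equal the decoder widths in every round.

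Put $\eta_t=(1+\beta_t)\beta_tt^{-1/2}$, and let $t$ be so large that $\eta_t\le\frac12$. Every plausible simulation has $|\tilde x_0-x_0|\le\eta_t$, and $\tilde x_0=x_0+\eta_t$ is plausible when $U_0=1$. For $a\le\frac12$ we have $\tilde x_0\le2$, so $\UCB_{t-1}(a)\le\frac12$. For $a=1$, shifting by $\eta_t$ exactly when $U_0=1$ gives
\[
\UCB_{t-1}(1)\ge-1-\tfrac12\eta_t+\tfrac12\beta_t\eta_t>\tfrac12,
\]
because $\beta_t\eta_t\ge\beta_t^3t^{-1/2}=8$. Thus $a_t>\frac12$ for all large $t$, and the regret is linear. On the other hand, $2\beta_TK_T^N\sqrt{T\gamma_T}=\mathcal O(T^{5/6}\sqrt{\log T})$. So for $\nu=1$ the exponent $N+1$ cannot be replaced by $N$.
\end{example}

\end{document}
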